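# Photon Thresholds for Self-Calibration of Generic Compressive Poisson Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressive photon-counting imager can try to learn its $m\times n$ sensing matrix from $K$ frames of unknown $s$-sparse signals. We ask how many photons a frame must contain when the signal distribution is also unknown. Our results hold for almost every matrix, with constants that depend on the matrix, the dimensions and any reference distribution.

Fix $s\ge3$ and a non-integer $\gamma>1$, and let $n=m^{\gamma+o(1)}$ with $m$ large. For a typical signal distribution of full support, the answer is exactly $L=s\lfloor\gamma\rfloor+1$. At a mean of $I\le1$ photons per frame, the local minimax squared error has order $\min\{1,1/(KI^L)\}$. If $s\ge4$, the $L$-photon frames also determine the matrix globally, up to column order. For arbitrary sparse signals at fixed flux and small matrix tolerance, the minimax calibration residual lies between the orders $K^{-1/(2\vartheta)}$ and $K^{-1/(4\vartheta)}$, where $\vartheta=(s-1)\lfloor\gamma\rfloor+1$. In the regime $s\log n\ll m=n^{o(1)}$, the low-light exponent is $(1+o(1))\,s\log n/\log(m/(s\log n))$ for every distribution of full support.

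**Key words.** Poisson compressive sensing, system calibration, minimax rates, method of moments, overcomplete topic models.

## 1. Introduction and Related Work

Guarantees for Poisson compressive sensing usually assume a known sensing matrix [12, 16]. A manufactured system departs from its design, and the mismatch limits the accuracy of reconstruction [11]. Wang et al. [20] proposed to estimate the matrix and the signals jointly from many frames, and demonstrated the idea on an X-ray scatter imager. Their analysis allows an arbitrary signal distribution and gives a risk bound of order $K^{-3/4}$. However, their risk is a relative error divided by $K$, so the bound does not imply that the matrix is learned. Whether it can be learned, from how much light, and at what rate were left open.

The difficulty is that each frame brings a new unknown signal. A wrong matrix can be compensated by a wrong signal distribution, and collecting more frames does not reduce the noise in any one of them.

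Two neighboring literatures address parts of this problem. In dictionary learning, suitably diverse sparse signals determine the dictionary up to an error proportional to the noise [9]. There are also algorithms for semirandom supports [2], minimax lower bounds for known coefficient laws [13], and sharp rates for Bernoulli–Gaussian coefficients [15].

In topic modeling, photons are words and frames are documents. Document lengths that ensure identifiability are known for one topic per document [18] and for Dirichlet proportions [6]. The closest work is that of Anandkumar et al. [1], who allow more topics than words and general topic proportions. They require a sparse matrix and topics that persist over consecutive words. Photons have no such persistence. To our knowledge, the threshold for a dense compressive matrix and an unknown law of sparse signals has not been determined.

Several of our tools have precedents. Fitting a union of subspaces through vanishing polynomials is the idea of generalized PCA [19], and removing noise bias from such polynomials is adjusted least squares [14]. The first informative moment also governs the sample complexity of orbit recovery [3]. Moment matching at a shrinking scale is standard for mixtures [10]. The sums $\sum_j\phi_j^dh_j$ that arise below parametrize secant varieties of osculating varieties [4].

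**1.1. Contributions.** For almost every sensing matrix, we prove the following.

a) For $s\ge3$ and typical signal laws of full support, the local photon threshold is exactly $st+1$ throughout an explicit range $m^t\lesssim n\lesssim m^{t+1}$. Matching minimax bounds hold at low light (Theorem 3.3).

b) For every law of full support, the threshold is determined up to a factor $1+o(1)$ when $s\log n\ll m=n^{o(1)}$ (Theorem 3.4).

c) For arbitrary sparse signals at fixed flux, the exponent of the local minimax residual is determined within a factor of two (Theorem 4.2). Here $s$ and $t$ are fixed, $m$ is large, and $m^t\lesssim n\le m^{t+1-\delta}$.

d) In the range of c), with $s\ge4$ and a typical law of full support, $st+1$ photons identify the matrix without a nominal design (Theorem 4.3).

Section 2 sets up the problem, Section 3 treats low light, and Section 4 gives results c) and d). The longer proofs are in the appendices.

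**1.2. Notation.** The columns of $\Phi$ are $\phi_1,\dots,\phi_n$, and $\mathbf 1$ is the all-ones vector. Norms are Euclidean for vectors and tensors, and spectral for operators unless marked $F$. We write $R_k$ for the symmetric tensors of order $k$ over $\mathbb C^m$. With the symmetrized product, $R=\bigoplus_kR_k$ is a polynomial ring in $m$ variables and $x^k=x^{\otimes k}$. We put $\phi^\alpha=\prod_j\phi_j^{\alpha_j}$. The union of the spans of $s$ columns of $\Phi$ is $\mathcal V(\Phi)$.

## 2. Model and Problem Statement

Given the signals, we observe independent count vectors
$$y_k\sim\mathrm{Pois}(I\,\Phi f_k),\qquad k=1,\dots,K, \tag{2.1}$$
with known flux $I$. We assume:

A1) Each $f_k$ lies in the set $\Sigma$ of probability vectors in $\mathbb R^n$ with at most $s$ nonzero entries. Here $s\ge2$ and $n\ge m\ge s+2$.

A2) The matrix $\Phi$ lies in the set $\mathcal B$ of matrices with unit column sums and $\|\Phi-\Phi_0\|_F\le\epsilon_0$. The known center $\Phi_0$ has positive entries and unit column sums. The radius $\epsilon_0$ is sufficiently small and does not depend on $K$ or $I$.

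A3) The center is *generic*: the entries of its first $m-1$ rows are algebraically independent over $\mathbb Q$.

Almost every $\Phi_0$ satisfies A3. An ideal binary mask does not, but almost every perturbation of it does. A dark current $u$ that scales with exposure is covered after renormalization, since $I\Phi f+u=(I\Phi+u\mathbf 1^\top)f$.

We use two criteria. In the first, the signals are i.i.d. from an unknown law $\mu$. Call a law *full* if its support is $\Sigma$. Given a full law $\mu_0$, let $\mathcal M$ be the set of laws with $|d\mu/d\mu_0-1|\le\epsilon_0$, and define
$$\mathcal R(K,I)=\inf_{\hat\Phi}\ \sup_{\Phi\in\mathcal B,\ \mu\in\mathcal M}\mathbb E\|\hat\Phi-\Phi\|_F^2 .$$

In the second, the signals are arbitrary, so the matrix need not be identifiable. We then measure how well the calibrated system explains the noiseless intensities:
$$\mathcal D(K)=\inf_{\hat\Phi\in\mathcal B}\ \sup_{\Phi\in\mathcal B,\ f_1,\dots,f_K\in\Sigma}\mathbb E\,\frac1K\sum_{k=1}^K\operatorname{dist}\big(\Phi f_k,\mathcal V(\hat\Phi)\big).$$

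In the statements below, constants $c,C>0$ may depend on $m,n,s,\Phi_0,\mu_0,\epsilon_0$ and the moment order. They never depend on $K$, and in Section 3 they do not depend on $I$.

## 3. Calibration via Photon Coincidences

**3.1. The Estimator.** Let $M_L(\Phi,\mu)=\mathbb E_\mu(\Phi f)^L$. This tensor is the joint law of the detectors hit in a frame with exactly $L$ photons. Whatever $\mu$ is, it lies in
$$W_L(\Phi)=\operatorname{span}\{(\Phi f)^L:f\in\Sigma\}=\operatorname{span}\{\phi^\alpha:|\alpha|=L,\ |\operatorname{supp}\alpha|\le s\}.$$
Let $\Pi_L(\Phi)$ be the orthogonal projection of $R_L$ onto $W_L(\Phi)^\perp$.

Write $(y)_\beta=\prod_iy_i(y_i-1)\cdots(y_i-\beta_i+1)$. Let $\hat M_L$ be the symmetric tensor whose entries of type $\beta$ equal $(KI^L)^{-1}\sum_k(y_k)_\beta$. Given the signals, its mean is $K^{-1}\sum_k(\Phi f_k)^L$. Our estimator is
$$\hat\Phi\in\operatorname*{arg\,min}_{\Psi\in\mathcal B}\|\Pi_L(\Psi)\hat M_L\|. \tag{3.1}$$
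It requires no knowledge of $\mu_0$.

**3.2. Performance Analysis.** For an integer $t\ge1$, let $J(\Phi)$ be the ideal $(\phi_1^{t+1},\dots,\phi_n^{t+1})$, and let $J_L$ be its part of degree $L$.

**Lemma 3.1.** *If $n\ge\binom{m+t-1}{t}$, then $W_{st}=R_{st}$ and $W_{st+1}=J_{st+1}$ at and near $\Phi_0$.*

*Proof.* Powers of vectors span $R_t$, so the generic powers $\phi_j^t$ do. Products of $k$ of them therefore span $R_{kt}$. Taking $k=s$ gives the first claim. Taking $k=s-1$ gives $J_{st+1}\subset W_{st+1}$. Conversely, a monomial of degree $st+1$ in at most $s$ columns has an exponent above $t$. ∎

Call $\mu_0$ *$L$-rigid* if the only real $m\times n$ matrix $V$ with zero column sums and
$$\mathbb E_{\mu_0}\big[(\Phi_0f)^{L-1}\,Vf\big]\in W_L(\Phi_0) \tag{3.2}$$
is $V=0$. The next lemma reduces the statistical problem to algebra.

**Lemma 3.2.** *Let $\mu_0$ be full and $0<I\le1$.*

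(a) *Suppose $W_{L-1}(\Phi_0)=R_{L-1}$. For every $\Phi\in\mathcal B$ close enough to $\Phi_0$, there is $\mu\in\mathcal M$ such that each count vector with fewer than $L$ photons has the same probability under $(\Phi,\mu)$ and $(\Phi_0,\mu_0)$. Moreover, $\mathcal R(K,I)\ge c\min\{1,1/(KI^L)\}$.*

(b) *If $\mu_0$ is $L$-rigid, then (3.1) achieves $\mathcal R(K,I)\le C\min\{1,1/(KI^L)\}$.*

*Proof.* See Appendix A. ∎

A statement holds for *typical* $\mu_0$ if it holds whenever $\mu_0$ is full and $M_L(\Phi_0,\mu_0)$ avoids a certain proper algebraic cone in $W_L(\Phi_0)$. Reweighting a full law by $1+\langle\lambda,(\Phi_0f)^L\rangle$ moves its moment through a real neighborhood in $W_L(\Phi_0)$. Hence almost every small reweighting of this form is typical after normalization.

**Theorem 3.3 (exact threshold).** *Let $s\ge3$, $t\ge1$ and $L=st+1$, and suppose*
$$\binom{m+t-1}{t}\le n<\frac14\Big(\frac mL\Big)^{t+1}. \tag{3.3}$$
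*For every full $\mu_0$, frames with at most $st$ photons fail to identify $\Phi_0$, even locally. For typical $\mu_0$, and all $K\ge1$ and $0<I\le1$,*
$$c\min\Big\{1,\frac1{KI^{st+1}}\Big\}\le\mathcal R(K,I)\le C\min\Big\{1,\frac1{KI^{st+1}}\Big\}.$$

*Proof.* See Appendix B. ∎

For fixed $s$ and $n=m^{\gamma+o(1)}$ with non-integer $\gamma>1$, condition (3.3) holds for large $m$ with $t=\lfloor\gamma\rfloor$. Comparing the $m^L$ moments with the $n^s$ supports would suggest a threshold near $s\gamma$. The true threshold is a staircase. It equals $s+1$ for all $m\le n<m^2/(2s+2)^2$, and it rises by $s$ each time $n$ passes a further power of $m$.

We do not claim that highly symmetric laws, such as the uniform law, are typical. The next result covers them.

**Theorem 3.4 (every full law).** *Let $\mu_0$ be full. Let $b,d\ge1$ and $1\le q\le s$ be integers with*
$$q\binom{\lceil m/q\rceil+b}{b}\le n<\frac12\Big(\frac m{sd+2}\Big)^d .$$
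*Put $L_-=(s-q+1)b+1$ and $L_+=sd+2$. For all $K\ge1$ and $0<I\le1$,*
$$c\min\{1,1/(KI^{L_-})\}\le\mathcal R(K,I)\le C\min\{1,1/(KI^{L_+})\}.$$
*If $m/(s\log n)\to\infty$ and $\log m=o(\log n)$, the integers can be chosen so that*
$$L_\pm=(1+o(1))\,\frac{s\log n}{\log\big(m/(s\log n)\big)} .$$

*Proof.* See Appendix C. ∎

## 4. Arbitrary Signals and Arbitrary Perturbations

In this section we fix $s\ge2$, $t\ge1$ and $\delta>0$, and put $L=st+1$ and $\vartheta=(s-1)t+1$. We work in the range
$$\binom{m+t-1}{t}\le n\le m^{t+1-\delta},\qquad m\ge m_0(s,t,\delta). \tag{4.1}$$

**4.1. A Łojasiewicz Inequality.** By Lemma 3.1, no nonzero form of degree below $L$ vanishes on $\mathcal V(\Phi)$. Those of degree $L$ already cut it out, with a quantitative bound.

**Theorem 4.1.** *Under (4.1), for all $\Phi\in\mathcal B$ and $x\in\mathbb R^m$,*
$$\|\Pi_L(\Phi)x^L\|\ge c\,\|x\|^t\operatorname{dist}(x,\mathcal V(\Phi))^{\vartheta}. \tag{4.2}$$

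*Proof.* See Appendix D. ∎

**4.2. Applications.** The first application concerns the rate in $K$ for arbitrary signals.

**Theorem 4.2.** *Assume (4.1) and fix any flux $I>0$. For all large $K$,*
$$cK^{-1/(2\vartheta)}\le\mathcal D(K)\le CK^{-1/(4\vartheta)}.$$
*For the lower bound, (4.1) can be replaced by $n\ge\binom{m+t-1}{t}$.*

*Proof.* See Appendix E. ∎

Thus the residual can be driven to zero at any flux, uniformly over sparse signals, but only slowly. For a generic matrix of the size used in the first simulation of [20] ($m=200$, $n=1000$, $s=10$), no method beats $K^{-1/20}$ in the worst case. The hard instances consist of nearly point-like objects and an uncertain dark current.

The second application removes the tolerance set.

**Theorem 4.3.** *Assume (4.1) and $s\ge4$, and let $\mu_0$ be typical. Let $\Phi'$ be any nonnegative $m\times n$ matrix with unit column sums, and let $\mu'$ be any law on $\Sigma$. If $M_L(\Phi',\mu')=M_L(\Phi_0,\mu_0)$, then $\Phi'$ equals $\Phi_0$ up to a permutation of columns.*

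*Proof.* See Appendix F. ∎

## 5. Conclusion

For generic compressive systems in the stated ranges, self-calibration is governed by the ideal generated by the $(t+1)$-th powers of the columns. This ideal gives the exact photon threshold for typical signal laws and controls the worst-case rate at fixed flux.

Several questions remain. We have not closed the factor of two in Theorem 4.2 or found the exact threshold between consecutive ranges (3.3). The constants and the radius $\epsilon_0$ are not explicit, and we make no claim that the estimators are computationally efficient.

## Appendix A. Proof of Lemma 3.2

(a) Put $\epsilon=\|\Phi-\Phi_0\|_F$ and $b(f)=(\Phi f)^{L-1}$. At $\Phi=\Phi_0$, the operator $\mathbb E_{\mu_0}[bb^\top]$ is positive definite on $R_{L-1}$, because $\mu_0$ is full and $W_{L-1}=R_{L-1}$. Its inverse is bounded nearby. Hence there is a real $\lambda=O(\epsilon)$ such that $d\mu=(1+\langle\lambda,b\rangle)\,d\mu_0$ satisfies
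$$M_{L-1}(\Phi,\mu)=M_{L-1}(\Phi_0,\mu_0).$$
Contracting with $\mathbf 1$ shows that all lower moments agree, including the total mass. So $\mu\in\mathcal M$ for small $\epsilon$.

A count vector $y$ with $N$ photons has probability $e^{-I}I^N\,\mathbb E_\mu[(\Phi f)^y]/y!$. The two models therefore agree when $N<L$. For any $N$, positivity of $\Phi_0$ shows that their likelihood ratio differs from 1 by at most $(1+C\epsilon)^{N+1}-1\le C\epsilon2^{N+1}$. The one-frame divergence satisfies
$$\chi^2\le C\epsilon^2\sum_{N\ge L}\frac{(4I)^N}{N!}\le C\epsilon^2I^L .$$
Take $\epsilon^2=c\min\{1,1/(KI^L)\}$. The $K$-frame laws are then within $1/2$ in total variation, and Le Cam's two-point inequality gives the bound.

(b) By genericity, $\dim W_L$ is constant near $\Phi_0$, so $\Pi_L$ is smooth there. Put $M_0=M_L(\Phi_0,\mu_0)$. Differentiating $\Pi_L(\Phi)M_L(\Phi,\mu_0)=0$ at $\Phi_0$ along $V$ gives
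$$(\partial_V\Pi_L)M_0=-L\,\Pi_L(\Phi_0)\,\mathbb E_{\mu_0}[(\Phi_0f)^{L-1}Vf].$$
By rigidity, this is injective in $V$. For small $\epsilon_0$, continuity of the derivative yields
$$\|\Pi_L(\Psi)M\|=\|(\Pi_L(\Psi)-\Pi_L(\Phi))M\|\ge c\|\Psi-\Phi\|_F$$
whenever $\Phi,\Psi\in\mathcal B$, $\mu\in\mathcal M$ and $M=M_L(\Phi,\mu)$.

By (3.1), $\|\Pi_L(\hat\Phi)M\|\le2\|\hat M_L-M\|$. For $|\beta|=L$ we have $(y)_\beta\le N^L1_{\{N\ge L\}}$, where $N\sim\mathrm{Pois}(I)$ is the photon count. Hence $\mathbb E\|\hat M_L-M\|^2\le C/(KI^L)$. Since $\mathcal B$ is bounded, the claim follows. ∎

## Appendix B. Proof of Theorem 3.3

The statements about spans and ideals below are unaffected by rescaling columns. In proving them, we may therefore take all entries of $\Phi_0$ to be algebraically independent. We call any tuple with this property generic.

At a generic point, a matrix of polynomials over $\mathbb Q$ attains its maximal rank. Consequently, each vector in its kernel extends to a holomorphic kernel vector nearby. We differentiate such relations in the parameters, a technique familiar from [7].

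We also use the following bound for a polynomial ring in $m'$ variables:
$$\frac{\dim R_{L-d}}{\dim R_L}=\prod_{i=0}^{d-1}\frac{L-i}{m'+L-1-i}\le\Big(\frac{L}{m'+L-1}\Big)^d. \tag{B.1}$$

**Lemma B.1.** *Work in $m'$ variables. For $i=1,\dots,N$, let $a_i$ be a tuple of forms, and let $T_i(a_i):\mathbb C^D\to R_L$ be a linear map depending polynomially over $\mathbb Q$ on $a_i$. Suppose its image satisfies $U_i(Aa_i)=AU_i(a_i)$ for all $A\in GL_{m'}$. If $(N+m')D<\dim R_L$ and $a=(a_i)$ is generic, then no nonzero $v\in R_1$ satisfies*
$$vR_{L-1}\subset U(a):=\sum_iU_i(a_i).$$

*Proof.* Let $Z(a)$ be the space of such $v$, and suppose $0\ne v\in Z(a)$. For each monomial $g$ of degree $L-1$, write $vg=\sum_iT_i(a_i)c_{i,g}$. Extend $v$ and all $c_{i,g}$ holomorphically in $a$. If $\partial$ is the derivative in one coordinate of $a_i$, then
$$(\partial v)R_{L-1}\subset U(a)+\operatorname{im}\partial T_i . \tag{B.2}$$

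For every matrix $B$, equivariance gives $e^{-\tau B}v(e^{\tau B}a)\in Z(a)$. Differentiating at $\tau=0$ shows that $Bv$ lies in the span of $Z(a)$ and the coordinate derivatives $\partial v$. Since $Bv$ is arbitrary, $Z(a)$ and at most $m'$ of these derivatives span $R_1$. By (B.2), $R_L=R_1R_{L-1}$ has dimension at most $ND+m'D$, a contradiction. ∎

*Proof of the theorem.* Non-identifiability and the lower bound follow from Lemmas 3.1 and 3.2(a). It remains to show that typical laws are $L$-rigid.

Put $d=t+1$ and $\kappa=L-d=(s-1)t$. Since $s\ge3$, we have $\kappa\ge d$. We claim that, for generic $(\Phi_0,h_1,\dots,h_n)$ with $h_j\in R_\kappa$,
$$\sum_j\phi_j^th_jv_j\in J_L\quad\Longrightarrow\quad v_j\in\mathbb C\phi_j\ \text{ for all }j. \tag{B.3}$$
By symmetry it suffices to treat $j=1$. Put $U_j=\phi_j^dR_\kappa+\phi_j^th_jR_1$. The hypothesis gives
$$\phi_1^th_1v_1\in\phi_1^dR_\kappa+\sum_{j\ge2}U_j .$$
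Extend this relation holomorphically in $(\phi_1,h_1)$. Differentiate $t$ times in $\phi_1$ along $w\in R_1$, and once in $h_1$ along $g\in R_\kappa$. Modulo the ideal $(\phi_1,h_1)$, the left side becomes $t!\,w^tgv_1$ and the first summand on the right disappears. The products $w^tg$ span $R_{L-1}$. Thus, in $\bar R=R/(\phi_1)$,
$$\bar v_1\bar R_{L-1}\subset\bar h_1\bar R_d+\sum_{j\ge2}\bar U_j .$$

The images of the remaining parameters in $\bar R$ are generic. Apply Lemma B.1 with $m'=m-1$, $N=n$ and $D=2\dim\bar R_\kappa$. By (B.1) and (3.3),
$$(N+m')D\le4n(L/m)^d\dim\bar R_L<\dim\bar R_L.$$
So $\bar v_1=0$, which proves (B.3).

For fixed $\Phi_0$, property (B.3) holds on a nonempty Zariski-open cone of tuples $h$. The linear map $h\mapsto\sum_j\phi_j^dh_j$ is onto $J_L=W_L$. Hence a typical law has $M_L(\Phi_0,\mu_0)=\sum_j\phi_j^dh_j$ for some $h$ satisfying (B.3).

Now let $V$ satisfy (3.2). Both $M_L(\Phi_0+\tau V,\mu_0)$ and $\sum_j(\phi_j+\tau v_j)^dh_j$ are annihilated by $\Pi_L(\Phi_0+\tau V)$, and they agree at $\tau=0$. Their derivatives therefore agree modulo $J_L$:
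$$L\,\mathbb E_{\mu_0}[(\Phi_0f)^{L-1}Vf]\equiv d\sum_j\phi_j^th_jv_j .$$
By (B.3), each $v_j$ is a multiple of $\phi_j$. Its entries sum to zero, so $v_j=0$. ∎

## Appendix C. Proof of Theorem 3.4

*Lower bound.* Split the detectors into $q$ blocks of size at most $\lceil m/q\rceil$. Consider a matrix whose columns include every nonnegative integer vector that is supported in one block and has sum at most $b$. The hypothesis on $n$ allows this.

Put $\ell=(s-q+1)b$. A nonnegative integer vector with block sums $\ell_i$ and total $\ell$ is a sum of $\sum_i\lceil\ell_i/b\rceil\le s$ such columns. The $\ell$-th powers of the vectors of total $\ell$ span $R_\ell$, because the polynomials $\prod_i\binom{x_i}{\beta_i}$ with $|\beta|=\ell$ form a Lagrange basis at these points. Thus $W_\ell=R_\ell$ for this matrix, and hence for generic matrices. Apply Lemma 3.2(a).

*Upper bound.* Let $L=sd+2$ and suppose (3.2) holds. Fix a set $S$ of $s$ columns and $j\in S$. Let $\alpha$ equal $d+1$ at $j$, $d$ on the rest of $S$, and 0 elsewhere, so that $|\alpha|=L-1$. Define
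$$\mathfrak a=(\phi_i^{\alpha_i+1}:i\in S)+(\phi_i^d:i\notin S).$$
Apart from $\phi^\alpha$, every monomial of degree at least $L-1$ in at most $s$ columns lies in $\mathfrak a$. Expanding (3.2) therefore gives
$$\phi^\alpha v\in\mathfrak a,\qquad v=V\,\mathbb E_{\mu_0}[f^\alpha f].$$

Extend this membership relation holomorphically in $(\phi_i)_{i\in S}$, treating $v$ as an unknown. Differentiate $\alpha_i$ times in each $\phi_i$ along a common vector $w$. In $\bar R=R/(\phi_i:i\in S)$ we obtain
$$\bar w^{L-1}\bar v\in(\bar\phi_i^d:i\notin S)\qquad\text{for all }w .$$
The powers $\bar w^{L-1}$ span $\bar R_{L-1}$. Lemma B.1 applies with $m'=m-s$ and $D=\dim\bar R_{L-d}$, by (B.1) and $2n(L/m)^d<1$. Hence $v\in\operatorname{span}(\phi_i:i\in S)$.

The vectors $\mathbb E_{\mu_0}[f^\alpha f]$ are supported on $S$. As $j$ varies, they form the columns of
$$\mathbb E_{\mu_0}\Big[\prod_{i\in S}f_i^d\cdot f_Sf_S^\top\Big],$$
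which is positive definite because $\mu_0$ is full. Thus $v_j\in\operatorname{span}(\phi_i:i\in S)$ whenever $j\in S$. Any $s+1$ columns are independent, so intersecting over $S\ni j$ gives $v_j\in\mathbb C\phi_j$. Hence $v_j=0$, and Lemma 3.2(b) applies.

*Asymptotics.* Put $\Lambda=m/(s\log n)$. Both $\Lambda$ and $\log n/\log\Lambda$ tend to infinity. Take $d=\lfloor\log(2n)/\log\Lambda\rfloor+1$. Eventually $sd+2\le s\log n$, so $(m/(sd+2))^d\ge\Lambda^d>2n$.

For fixed $\eta\in(0,1)$, take $q=\lceil\eta s\rceil$ and $b=\lfloor(1-\eta)\log n/\log\Lambda\rfloor$. Then $\lceil m/q\rceil/b=O(\Lambda\log\Lambda)$, and so
$$\log\Big[q\binom{\lceil m/q\rceil+b}{b}\Big]\le\log s+(1+o(1))\,b\log\Lambda\le(1-\eta+o(1))\log n .$$
Also $L_-\ge(1-\eta)sb$. Let $\eta\to0$ slowly. ∎

## Appendix D. Proof of Theorem 4.1

We first prove the inequality for one well-conditioned complex matrix, and then transfer it to every generic matrix. Put $d=t+1$. Here $o(1)$ refers to $m\to\infty$, uniformly in the range (4.1).

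For unit vectors $\phi_i\in\mathbb C^m$, put $G_{ij}=\phi_i^*\phi_j$. For $0\le r<d$, consider the operator on $\mathbb C^n\otimes(\mathbb C^m)^{\otimes r}$ with blocks
$$G_{ij}^{\,d-r}\,\phi_j^r(\phi_i^r)^* .$$
Write it as $D_r+B_r$, where $D_r$ is the block diagonal. Note that $D_r$ is an orthogonal projection.

**Lemma D.1.** *If the $\phi_i$ are independent and uniform on the complex unit sphere, then $b:=\sum_{r<d}\mathbb E\|B_r\|=o(1)$.*

*Proof.* For independent positive semidefinite $N\times N$ matrices, [17, Theorem 5.1] gives
$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+C\log(2N)\,\mathbb E\max_i\|Y_i\|. \tag{D.1}$$
The operator $B_r$ is four times the average, over subsets $T$, of its submatrices with block rows in $T$ and block columns outside $T$. Fix $T$ and condition on the $\phi_j$ with $j\notin T$. The block rows $X_i$, $i\in T$, are then independent. We apply (D.1) to $X_i^*X_i$.

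Put $k=d-r$. We have $X_iX_i^*=\sum_{j\notin T}|G_{ij}|^{2k}\phi_j^r(\phi_j^r)^*$. Outside an event of probability $n^{-2}$, all $|G_{ij}|^2$ with $i\ne j$ are at most $C\log m/m$. By (D.1), $\mathbb E\|\sum_j\phi_j^r(\phi_j^r)^*\|\le C(n/m^r+\log m)$. Since $k\ge1$ and $n\le m^{d-\delta}$, it follows that
$$\log m\cdot\mathbb E\max_i\|X_i\|^2=o(1).$$

Next let $w=(w_j)_{j\notin T}$, where we may take each $w_j$ symmetric. The mean of $\phi_i^d(\phi_i^d)^*$ is $P_{\rm sym}/\dim R_d$, where $P_{\rm sym}$ averages over permutations of tensor positions. Therefore
$$\mathbb E_{\phi_i}\|X_iw\|^2=\frac1{\dim R_d}\sum_{j,j'}G_{jj'}^r\big\langle\phi_j^k\otimes w_j,\ P_{\rm sym}(\phi_{j'}^k\otimes w_{j'})\big\rangle .$$
A permutation that exchanges $l\le\min(k,r)$ positions between the two factors contributes $\langle w,((D_l+B_l)\otimes\mathrm{Id})w\rangle$ to the sum. Thus $\|\mathbb E_{\phi_i}X_i^*X_i\|\le d!\,m^{-d}(1+\max_l\|B_l\|)$.

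Combining these bounds gives $b^2\le C(n/m^d)(1+b)+o(1)$, with $C$ depending only on $d$. Hence $b=o(1)$. ∎

Fix a realization with all $\|B_r\|=o(1)$. We may take it to be a column rescaling of a generic complex matrix, since a Gaussian matrix is almost surely generic. The bound on $B_0$ implies $\max_{i\ne j}|G_{ij}|=o(1)$.

For a tensor $\xi$ of order at least $d$, define the seminorm
$$\mathcal N(\xi)^2=\sum_i\|((\phi_i^d)^*\otimes\mathrm{Id})\xi\|^2 .$$
Let $P_J$ be the orthogonal projection onto $J_L$.

**Lemma D.2.** *For every unit vector $z$, index set $T$, and $\xi\in R_L$,*
$$\sum_{i\in T}|\phi_i^*z|^{2d}\le\max_{i\in T}|\phi_i^*z|^2+o(1), \tag{D.2}$$
$$\|P_J\xi\|^2\le4\tbinom Ld\,\mathcal N(\xi)^2 . \tag{D.3}$$

*Proof.* Put $c_i=\phi_i^*z$ and $\sigma=\sum_{i\in T}|c_i|^{2d}$. Let $w_i=c_i^dz$ on $T$ and $w_i=0$ elsewhere. Then
$$\sigma^2\le\Big\|\sum_{i\in T}c_i^d\bar c_i\phi_i^{d-1}\Big\|^2=\langle w,(D_1+B_1)w\rangle\le\sigma\Big(\max_{i\in T}|c_i|^2+\|B_1\|\Big).$$
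The first inequality comes from pairing with $z^{d-1}$. This proves (D.2).

For (D.3) we use the spectral-gap argument for sums of projections from [8]. For a set $E$ of $d$ of the $L$ tensor positions, let $T_E$ map $(w_i)_i$ to $\sum_i\phi_i^d\otimes w_i$, with $\phi_i^d$ placed in positions $E$. Let $P_E$ project onto its range. We have $T_E^*T_E=(\mathrm{Id}+B_0)\otimes\mathrm{Id}$.

Suppose $E\ne E'$ overlap, and let $r=|E\setminus E'|$. After identifying $E\setminus E'$ with $E'\setminus E$,
$$T_E^*T_{E'}=(D_r+B_r)\otimes\mathrm{Id}.$$
Both ranges contain $Z=\operatorname{im}(T_ED_r)=\operatorname{im}(T_{E'}D_r)$. If $T_Ew\perp Z$, then $D_r(\mathrm{Id}+B_0)w=0$, so $\|D_rw\|=o(1)\|w\|$. Hence $|\langle T_Ew,T_{E'}w'\rangle|=o(1)\|w\|\|w'\|$ for every $w'$. Splitting off the common component in $Z$ gives, for every tensor $\zeta$,
$$\operatorname{Re}\langle P_E\zeta,P_{E'}\zeta\rangle\ge-o(1)\|P_E\zeta\|\|P_{E'}\zeta\|.$$
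For disjoint $E$ and $E'$, the projections commute and the left side is nonnegative.

So $H=\sum_EP_E$ satisfies $H^2\succeq H/2$, and its nonzero eigenvalues are at least $1/2$. Since $J_L\subset\operatorname{im}H$, we get $\|P_J\xi\|^2\le2\sum_E\|P_E\xi\|^2$. For symmetric $\xi$, each summand is at most $2\mathcal N(\xi)^2$. ∎

Let $\Delta_k(x)$ be the distance from $x$ to the union of the complex spans of $k$ columns.

**Lemma D.3.** *Fix $q\ge1$ and $\eta\in(0,1)$, and put $\ell=qt+1$. For large $m$, every $x\in\mathbb C^m$ admits a subspace $Y$ of dimension $O_{q,\eta}(1)$ and $\xi\in\operatorname{Sym}^\ell Y$ such that*
$$\xi\equiv x^\ell\pmod{J_\ell},\qquad\|\xi\|^2\ge2^{-\ell-1}\|x\|^{2t}\Delta_q(x)^{2(\ell-t)},\qquad\mathcal N(\xi)^2\le3\eta\|\xi\|^2 .$$

*Proof.* Choose $a$ with $(1-\eta)^{a-q}\le\eta$. Let $k$ be an index in $[q,a)$ with $\Delta_{k+1}^2\ge(1-\eta)\Delta_k^2$ if one exists, and let $k=a$ otherwise. Using a best $k$-term approximation, write
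$$x=\sum_{j\in A}c_j\phi_j+c_0\phi_0 ,$$
where $|A|=k$, $c_0=\Delta_k$, and $\phi_0$ is a unit vector orthogonal to the columns in $A$. Since $\Delta_{k+1}^2\le\Delta_k^2(1-|\phi_i^*\phi_0|^2)$ for every column $\phi_i$,
$$\max_{i\ge1}|\phi_i^*\phi_0|^2\le\eta\qquad\text{or}\qquad c_0^2\le\eta\Delta_q^2 . \tag{D.4}$$
Let $Y$ be spanned by the $\phi_j$ with $j\in A\cup\{0\}$. These vectors are orthonormal up to $o(1)$.

Expand $x^\ell=\sum_\omega c_\omega\,\phi_{\omega_1}\otimes\cdots\otimes\phi_{\omega_\ell}$ over words in $A\cup\{0\}$, where $c_\omega=\prod_pc_{\omega_p}$. Call a word *admissible* if no letter of $A$ occurs more than $t$ times. Let $\xi$ be the sum over admissible words. It is symmetric, and $x^\ell-\xi\in J_\ell$.

Let $N_j$ be the sum of $|c_\omega|^2$ over admissible words of length $j$. Then $\|\xi\|^2=(1+o(1))N_\ell$ and $N_t\ge(\|x\|^2/2)^t$. An admissible word of length $j\le qt$ has at most $q$ letters that cannot be appended to it. The other letters have $\sum|c_i|^2\ge\Delta_q^2/2$. Thus
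$$N_{j+1}\ge\tfrac12\Delta_q^2N_j\qquad(j<\ell), \tag{D.5}$$
which gives the bound on $\|\xi\|$.

Consider an admissible word with a letter of $A$ among its first $d$ positions. We claim that $\sum_i\prod_{p\le d}|\phi_i^*\phi_{\omega_p}|^2=o(1)$. For each of the boundedly many $i\in A$, one of these letters differs from $i$, so the term is $o(1)$. For the sum over $i\notin A$, use Hölder's inequality and (D.2). The letter from $A$ gives a factor $o(1)$, and the other factors are bounded. There are boundedly many words, so together they contribute $o(1)\|\xi\|$ to $\mathcal N(\xi)$.

The remaining words start with $d$ zeros. Their sum $\xi'$ satisfies
$$\mathcal N(\xi')^2=\|\xi'\|^2\sum_{i\ge1}|\phi_i^*\phi_0|^{2d},\qquad\|\xi'\|^2\le(1+o(1))\min\{N_\ell,\ c_0^2N_{\ell-1}\}.$$
In either case of (D.4), inequalities (D.2) and (D.5) give $\mathcal N(\xi')^2\le(2\eta+o(1))\|\xi\|^2$. ∎

*Proof of the theorem.* Take $q=s$ and $\eta=\frac1{32}\binom Ld^{-2}$. By (D.3), $\|P_J\xi\|^2\le\|\xi\|^2/2$. Since $W_L=J_L$, inequality (4.2) holds for our complex matrix and all complex $x$.

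To transfer it, let $p(x)$ be the class of $x^L$ in $R_L/J_L$. For $|S|=s$, let $a_S(x)$ be the class of $x$ modulo the span of the columns in $S$. Define
$$F=x^{\otimes t}\otimes\bigotimes_Sa_S^{\otimes\vartheta},\qquad F'=p\otimes\bigoplus_{S'}\bigotimes_{S\ne S'}a_S^{\otimes\vartheta}.$$
These polynomial maps are homogeneous of the same degree. Inequality (4.2) holds on $\mathbb C^m$ with some constant exactly when $\|F\|\le C\|F'\|$ for some $C$. Equivalently, the closure of the cone $\{(F(x),F'(x))\}$ contains no point $(u,0)$ with $u\ne0$.

The Euclidean and Zariski closures of a complex polynomial image coincide. This condition is therefore preserved by field automorphisms of $\mathbb C$, as well as by column rescaling. Any two generic complex matrices are related by a field automorphism. So (4.2) holds at $\Phi_0$, with some rational $c>0$.

By the Tarski–Seidenberg theorem, the real matrices with unit column sums that satisfy (4.2) for all real $x$, with this $c$, form a semialgebraic set over $\mathbb Q$. No nonzero defining polynomial vanishes at $\Phi_0$. The set therefore contains a neighborhood of $\Phi_0$. ∎

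## Appendix E. Proof of Theorem 4.2

*Upper bound.* Write $\|\Pi_L(\Psi)x^L\|^2=\langle p_\Psi,x^{2L}\rangle$, where the tensors $p_\Psi$ are uniformly bounded. Let $\hat\Phi$ minimize $\langle p_\Psi,\hat M_{2L}\rangle$ over $\mathcal B$. Put $x_k=\Phi f_k$ and $M=K^{-1}\sum_kx_k^{2L}$. Since $\langle p_\Phi,M\rangle=0$,
$$\mathbb E\langle p_{\hat\Phi},M\rangle\le C\,\mathbb E\|\hat M_{2L}-M\|\le CK^{-1/2}.$$
By Theorem 4.1 and $\|x_k\|\ge m^{-1/2}$, the left side is at least $c\,\mathbb E\,K^{-1}\sum_k\operatorname{dist}(x_k,\mathcal V(\hat\Phi))^{2\vartheta}$. Jensen's inequality gives the bound.

*Lower bound: construction.* Let $\mathcal H$ be the set of nonnegative $(s-1)$-sparse vectors $(h_2,\dots,h_n)$ with sum at most 1. Put
$$w(h)=\sum_{j\ge2}h_j(\phi_j-\phi_1)\in\mathbf 1^\perp .$$
Fix a law $\nu$ with support $\mathcal H$ and $\nu\{0\}\ge1/2$.

The powers $(\phi_j-\phi_1)^t$ span $\operatorname{Sym}^t(\mathbf 1^\perp)$, since they are the images of the $\phi_j^t$ under projection along $\phi_1$. A polynomial vanishing on $w(\mathcal H)$ vanishes on every span of $s-1$ of these differences, and so do its homogeneous parts. By the argument of Lemma 3.1, no nonzero polynomial on $\mathbf 1^\perp$ of degree at most $(s-1)t=\vartheta-1$ does so.

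Fix a small $v\in\mathbf 1^\perp$ outside $\operatorname{span}(\phi_1,\dots,\phi_s)$. Reweight $\nu$ by a polynomial in $w+v$, as in Appendix A. This gives a law $\nu'$ with $d\nu'/d\nu\in[1/2,3/2]$ such that $w+v$ under $\nu'$ and $w$ under $\nu$ have the same moments through order $\vartheta-1$.

For small $\rho$, draw the signals independently as $f=e_1+\rho\sum_jh_j(e_j-e_1)$, where the $e_j$ are the coordinate vectors. Under hypothesis 0, the matrix is $\Phi_0$ and $h\sim\nu$. Under hypothesis 1, it is $\Phi_0+\rho v\mathbf 1^\top$ and $h\sim\nu'$. The normalized intensities are $\phi_1+\rho w$ and $\phi_1+\rho(w+v)$.

*Indistinguishability.* Let $P_0,P_1$ be the one-frame laws, and let $Q=\mathrm{Pois}(I\phi_1)$. Let $\sigma$ be the difference of the two matched laws on $\mathbf 1^\perp$. Since $P_0\ge Q/2$,
$$\chi^2(P_1\|P_0)\le2\sum_y\frac{(P_1(y)-P_0(y))^2}{Q(y)}=2\iint\exp\Big(I\rho^2\sum_i\frac{w_iw_i'}{\phi_{1,i}}\Big)d\sigma(w)\,d\sigma(w').$$
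The first $\vartheta$ terms of the exponential series integrate to zero, so this is at most $C\rho^{2\vartheta}$. With $\rho=cK^{-1/(2\vartheta)}$, the $K$-frame laws are within $1/2$ in total variation.

*Separation.* Let $r_a(\Psi)$ be the mean distance from the normalized intensity to $\mathcal V(\Psi)$ under hypothesis $a$. We claim that $r_0+r_1\ge c\rho$ on $\mathcal B$ for small $\rho$.

Otherwise, there are $\rho\to0$ and $\Psi_\rho\to\Psi\in\mathcal B$ with $r_0+r_1=o(\rho)$. Apply the map $x\mapsto(x-\phi_1)/\rho$ to each subspace in $\mathcal V(\Psi_\rho)$. Along a subsequence, each image either leaves every bounded set or converges to a translate of $\operatorname{span}(\psi_j:j\in S)$. By Fatou's lemma, the limits cover $w(\mathcal H)$ and $w(\mathcal H)+v$.

Consider the simplex in $w(\mathcal H)$ that uses columns $2,\dots,s$, and let $Y$ be its $(s-1)$-dimensional span. It lies in one limit, indexed by $S$, and its translate by $v$ lies in one indexed by $S'$. Comparing dimensions gives
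$$\operatorname{span}(\psi_j:j\in S)\cap\mathbf 1^\perp=Y=\operatorname{span}(\psi_j:j\in S')\cap\mathbf 1^\perp .$$
For small $\epsilon_0$, any $s+2$ columns of $\Psi$ are independent, which forces $S=S'$. Then $v\in Y$, a contradiction.

Finally, the distance to $\mathcal V(\Psi)$ is bounded and Lipschitz in $\Psi\in\mathcal B$. A net argument shows that the empirical residual differs from $r_a$ by $O(\sqrt{\log K/K})$ in expectation, uniformly on $\mathcal B$. The two-point inequality now gives
$$\mathcal D(K)\ge c\rho-O\big(\sqrt{\log K/K}\big).$$
Since $\vartheta\ge2$, the first term dominates. ∎

## Appendix F. Proof of Theorem 4.3

Put $d=t+1$ and $\kappa=(s-1)t$.

**Lemma F.1.** *Assume (4.1) and $s\ge4$. If $x\in\mathbb C^m$ is not a multiple of a column of $\Phi_0$, then multiplication by $x^d$ from $R_\kappa$ to $R_L/J_L$ has rank greater than $mn$.*

*Proof.* The statement is invariant under column rescaling and field automorphisms. It therefore suffices to treat the complex matrix of Appendix D. Apply Lemma D.3 with $q=1$ and $\eta=\frac1{32}\binom Ld^{-2}$. This gives $0\ne\xi\in\operatorname{Sym}^dY$ with $\xi\equiv x^d$. For $g\in\operatorname{Sym}^\kappa(Y^\perp)$,
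$$\|\xi g\|^2=\tbinom Ld^{-1}\|\xi\|^2\|g\|^2 .$$

Let $w$ be uniform on the unit sphere of $Y^\perp$. The product $\xi w^\kappa$ is an average of tensors in which some number $k$ of the first $d$ positions belong to $\xi$. If $k=d$, the squared seminorm of such a tensor is $\mathcal N(\xi)^2\le3\eta\|\xi\|^2$. If $k<d$, its expectation is at most
$$Cm^{k-d}\|\xi\|^2\sum_i\|P_Y\phi_i\|^{2k}\le C(n/m^d)^{1-k/d}\|\xi\|^2=o(1)\|\xi\|^2,$$
where $P_Y$ projects onto $Y$ and $C$ depends only on $s$ and $t$. Here we used Hölder's inequality and $\sum_i\|P_Y\phi_i\|^{2d}=O(1)$, which follows from (D.2).

By convexity and (D.3),
$$\mathbb E\|P_J(\xi w^\kappa)\|^2\le\tfrac12\tbinom Ld^{-1}\|\xi\|^2 .$$
The mean of $w^\kappa(w^\kappa)^*$ is a multiple of the identity on $\operatorname{Sym}^\kappa(Y^\perp)$. Taking traces, the subspace of $g$ with $\xi g\in J_L$ has at most half the dimension. The rank is therefore at least $c_{s,t}m^\kappa$. Since $\kappa\ge t+2$ and $mn\le m^{t+2-\delta}$, this exceeds $mn$ for large $m$. ∎

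*Proof of the theorem.* We use the tangent-space approach to uniqueness [5]. Let $X$ be the closure of the image of $(\Phi,h)\mapsto\sum_j\phi_j^dh_j$. By generic smoothness, for $h$ in a nonempty Zariski-open cone, the point $M=\sum_j\phi_j^dh_j$ formed from $\Phi_0$ is smooth on $X$, and
$$T_MX=J_L(\Phi_0)+\sum_j\phi_j^th_jR_1 .$$
As in Appendix B, the moment of a typical law has this form. Note that $\dim(T_MX/J_L(\Phi_0))\le mn$.

If also $M=M_L(\Phi',\mu')$, then $M\in W_L(\Phi')\subset J_L(\Phi')$. The linear space $J_L(\Phi')$ lies in $X$ and contains $M$, so it lies in $T_MX$. Multiplication by each $(\phi_i')^d$ thus has rank at most $mn$ modulo $J_L(\Phi_0)$. By Lemma F.1 and the normalization, every column of $\Phi'$ is a column of $\Phi_0$.

If two columns of $\Phi'$ coincided, we could replace one of them by an arbitrary vector and still have $M\in J_L(\Phi')$. The same argument would then contradict Lemma F.1. Hence the columns of $\Phi'$ are a permutation of those of $\Phi_0$. ∎
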